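# One Run Contains Every Sub-Crowd: Exact Replay and Contribution Learning for Incentivized Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—In incentivized online learning (IOL), a principal pays agents with private costs to pull arms with unknown rewards, subject to long-term utilization quotas. We ask whether the one history that the principal observes reveals what would have happened with only some of the agents. For a variant of the mechanism of Wang, Gao and Huang, it does so exactly. On every sample path, the run with any sub-crowd uses only reward samples that the real run has already collected. With i.i.d. rewards and costs and truthful bids, one run of $T$ slots therefore estimates the optimal welfare of each sub-crowd, and each agent's VCG payoff and Shapley value, with expected error $\tilde O(\sqrt T)$. Regret and quota violation remain $\tilde O(\sqrt T)$. Earlier bandit algorithms for VCG payoffs have rate $T^{2/3}$, which is optimal in their models. A bonus computed from the replay limits an undiscounted agent's gain from manipulation to $\tilde O(\sqrt T)$ when the others are truthful. Finally, for two or more agents, we classify the downward-closed assignment constraints in which each arm is pulled at most once per slot and every single agent–arm pair is allowed. The best joint rate for regret, violation and estimation is $\tilde\Theta(\sqrt T)$ if the only further constraint is one matroid per agent. It is $\tilde\Theta(T^{2/3})$ in every other case.

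## I. INTRODUCTION

### A. Background and Motivation

Wang, Gao and Huang [1] introduced the IOL framework for a principal who cannot pull arms herself. In each slot, their mechanism matches agents to arms using upper confidence bounds (UCB) on the rewards and Lagrangian multipliers for the quotas. It pays each agent his marginal contribution to the Lagrangian of that slot, which makes truthful bidding a dominant strategy within the slot.

An agent's contribution over the whole horizon is a different quantity. Without him, the other agents would have approached their quotas sooner, and the principal would have gathered different data.

The difference can be linear in $T$. Take one agent with cost $0$ and quota $1/2$, and one arm with constant reward $1$. The agent contributes $T/2$. The mechanism of [1] pays him $1-\lambda^t$ per pull, and moves the multiplier $\lambda^t$ up or down by half a step size according to whether he works. Truthful bidding drives $\lambda^t$ to $1$, so he earns $\tilde O(\sqrt T)$. Bidding $0$ and $1$ alternately resets $\lambda^t$ to zero before every pull, so he earns at least $T/2$.

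### B. The Counterfactual Question

To pay agents for their long-run contributions, or to decide which agents to keep, the principal needs to answer the following question.

**Question.** *From one run with the full crowd, can the principal recover the run that any sub-crowd would have produced?*

One would expect not. A sub-crowd may prefer arms that the full crowd rarely pulls. The need to explore such arms causes the $\Omega(T^{2/3})$ lower bounds for learning Vickrey–Clarke–Groves (VCG) payments [2], [3]. Quotas add another difficulty: removing one agent changes the multipliers of the others, and hence the later assignments.

### C. Main Results and Key Contributions

- **Exact Replay.** After two changes to the assignment rule of [1], adding agents never lowers the pull count of any arm and never raises the workload of any incumbent. This holds at every time, for all rewards and bids. All $2^N$ sub-crowd runs can thus be replayed without a new pull (Theorem 1).
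- **Contribution Learning.** For i.i.d. rewards and costs, the replay estimates the optimal welfare of any truthful sub-crowd with expected error $\tilde O(\sqrt T)$ (Theorem 2).
- **Patient Agents.** Adding a non-negative bonus gives each agent his long-run VCG payoff up to $\tilde O(\sqrt T)$ under truthful play. No unilateral deviation gains more than $\tilde O(\sqrt T)$, and the per-slot incentive guarantees of [1] are retained (Theorem 3).
- **Classification.** These results extend from matchings to one matroid per agent. For every other constraint in our model with at least two agents, the best joint rate is $\tilde\Theta(T^{2/3})$, and $\tilde O(\sqrt T)$ estimation error forces nearly linear regret (Theorem 4).

Section II discusses earlier work, and Section III gives the model. Sections IV and V present the mechanism and its guarantees. Section VI concludes, and the appendices contain all proofs.

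## II. RELATED WORKS

### A. Learning VCG Payments

Kandasamy et al. [2] prove that $\tilde\Theta(T^{2/3})$ is the optimal rate for imitating VCG under bandit feedback. Qiu et al. [3] obtain the same exponent in episodic Markov decision processes, and Leon and Etesami [4] treat the average-reward setting. All three explore in order to evaluate policies that are never executed. Unobserved counterfactual rewards also cause the $T^{2/3}$ barrier for deterministic truthful bandit auctions [5], [6], which randomization can avoid [7].

In those models each agent has his own unknown values. In IOL the unknown rewards belong to the arms and are shared. Theorem 4 shows that sharing alone does not remove the barrier, and identifies the constraints under which it does.

### B. Strategic Agents under Long-Term Constraints

Yin et al. [8] obtain approximate truthfulness without money for identically distributed agents. Dai et al. [9] show that dual variables can be manipulated, and attain $\tilde O(\sqrt T)$ regret in an exact equilibrium of discounting agents. Neither model has arm rewards to learn. Our agents do not discount, but our equilibrium is approximate.

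### C. Replay and Comparative Statics

Artificial replay was introduced by Banerjee et al. [10]. Meng et al. [11] use it to compare two bandit algorithms, drawing fresh samples whenever the log runs out. In our setting the log never runs out.

Static comparative statics for assignment markets go back to Shapley [12] and to Kelso and Crawford [13]. Our classification is in the spirit of the maximal-domain theorem of Gul and Stacchetti [14]. The proof of Theorem 1 uses Murota's exchange property [15] and resembles the vertex-removal argument for online matching [16]. Its new element is an order on pull counts and workloads that is preserved while both the rewards and the multipliers are being learned. Monotone confidence bounds appear in [7]. The regret estimates follow the drift-plus-penalty method [17], as do those of [1].

## III. SYSTEM MODEL

### A. Environment and Assignments

There is a set $\mathcal K$ of $K$ arms and a set $\mathcal N$ of $N$ agents. A *crowd* is a subset of $\mathcal N$.

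Arm $k$ has a stack $r_k(1),r_k(2),\dots$ of i.i.d. rewards in $[0,1]$ with mean $\bar r_k$, and its $j$-th pull returns $r_k(j)$. The stacks are independent. The cost matrices $c^t\in[0,1]^{N\times K}$ are i.i.d. over slots and independent of the stacks. Costs within a slot may be correlated. The principal knows none of these distributions.

In slot $t$, agent $n$ observes his costs $c_n^t$ and bids $\hat c_n^t\in[0,1]^K$. He then accepts or declines his assignment. He is *truthful* if he always bids his costs and accepts. A deviation may depend on the distributions, the entire past and all current costs, but not on future costs.

An assignment is a set $x\subseteq\mathcal N\times\mathcal K$. Throughout, the feasible family $\mathcal X$ satisfies three conditions:

- It is closed under taking subsets.
- No feasible assignment uses an arm twice.
- Every single pair is feasible.

Let $f_n(x)$ be the number of arms assigned to agent $n$, and let $d=\max_{n,x\in\mathcal X}f_n(x)$. Let $\mathcal X(A)$ contain the feasible assignments that use only agents in $A$.

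**Definition 1.** *The family $\mathcal X$ is* matroidal *if there is one matroid on $\mathcal K$ per agent such that $x\in\mathcal X$ exactly when $x$ uses no arm twice and gives each agent an independent set of his matroid.*

The matchings of [1] form a matroidal family with $d=1$. Matchings with at most $M$ pairs, where $1\le M<\min(N,K)$, do not.

### B. Benchmarks

Agent $n$ has a public quota $\phi_n\in(0,d]$, and $\Phi=\sum_n\phi_n$. We apply Baseline 1 of [1] to each crowd:

$$
S^*(A)=\max\Big\{\mathbb E\sum_{(n,k)\in x(c)}(\bar r_k-c_{n,k})\ :\ x(c)\in\mathcal X(A),\ \ \mathbb E f_n(x(c))\le\phi_n\ \ \forall n\Big\}.\tag{1}
$$

The maximum is over randomized policies, and is attained by weak* compactness. The VCG payoff of agent $n$ and the VCG profit of the principal are

$$
\Delta_n=S^*(\mathcal N)-S^*(\mathcal N\setminus n),\qquad \Pi^*=S^*(\mathcal N)-\sum_n\Delta_n .
$$

Deleting agent $n$'s pairs from an optimal policy shows that $\Delta_n$ is at most his share of the optimal welfare. Hence $\Pi^*\ge0$.

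We use the following performance measures.

- $\mathtt{Reg}(T)$ is $TS^*(\mathcal N)$ minus the expected welfare, which is total reward less total true cost.
- $\mathtt{Vio}(T)=\sum_n\mathbb E(Q_n^T-\phi_nT)^+$, where $Q_n^t$ counts agent $n$'s pulls through slot $t$.
- $\mathtt{Pro}(T)$ is the expected total reward less all payments.
- $\mathtt{Err}(T)$ is the largest, over crowds $A$, expected absolute error of the principal's estimate of $TS^*(A)$.

Agent $n$'s undiscounted total payoff is denoted by $U_n$.

Apart from Theorem 1, our upper bounds assume $T\ge\max(K,3)$ and $\Phi T\ge dN+K\ln T$. They are stated in terms of

$$
\varepsilon=\sqrt{\Phi T\,(dN+K\ln T)} .
$$

The assumptions imply $\varepsilon\ge\max(dN,K,\Phi)$. Except in Theorem 4 and its proof, $O(\cdot)$ hides only absolute constants.

## IV. MECHANISM DESIGN

### A. Assignment Rule

Define the index of arm $k$ after $h$ pulls by $u_k(0)=1$ and

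$$
u_k(h)=\min\Big\{u_k(h-1),\ \frac1h\sum_{j\le h}r_k(j)+\rho_h\Big\},\qquad \rho_h=\sqrt{\frac{2\ln T}{h}} .
$$

Define the workload penalty

$$
\Psi(q)=\frac\eta2\,(q^+)^2,\qquad \eta=\sqrt{\frac{N}{d\Phi T}} .
$$

The *run of crowd $A$* keeps pull counts $H_k^t$ and workloads $Q_n^t$, all initially zero. In slot $t$ it carries out the assignment $x^t\in\mathcal X(A)$ that maximizes

$$
\mathcal L^t(x)=\sum_{(n,k)\in x}\big[u_k(H_k^{t-1})-\hat c^t_{n,k}\big]-\sum_{n\in A}\Psi\big(Q_n^{t-1}+f_n(x)-\phi_nt\big).\tag{2}
$$

Ties go to the smallest value of $\tau(x)=\sum_{(n,k)\in x}2^{(n-1)K+k}$. All runs share the same stacks, bids and $\eta$. We write $H_k^t(A)$, $Q_n^t(A)$ and $x^t(A)$ when the crowd needs to be named. The reported welfare of the run is

$$
W(A)=\sum_k\sum_{j\le H_k^T(A)}r_k(j)-\sum_t\sum_{(n,k)\in x^t(A)}\hat c_{n,k}^t .
$$

For $d=1$, expression (2) is a Lagrangian of the form used in [1], up to a constant. The multiplier of agent $n$ is $\Psi(Q_n^{t-1}+1-\phi_nt)-\Psi(Q_n^{t-1}-\phi_nt)$. There are two substantive changes. An index never rises when its arm is pulled, and a multiplier depends on the past only through its agent's workload.

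### B. Payments

Only the run of $\mathcal N$ is executed. Using its objective, let

$$
\sigma_n^t=\max_{x\in\mathcal X}\mathcal L^t(x)-\max_{x\in\mathcal X(\mathcal N\setminus n)}\mathcal L^t(x)\ \ge 0 .
$$

In slot $t$, agent $n$ receives his bids for his assigned arms plus $\sigma_n^t$. This is the per-slot VCG rule of [1]. After slot $T$ he also receives the bonus

$$
\beta_n=\Big(W(\mathcal N)-W(\mathcal N\setminus n)-\sum_t\sigma_n^t\Big)^+ .\tag{3}
$$

### C. Mechanism Description

**Algorithm 1: IOL with Replay**

1. For $t=1,\dots,T$:
   - Collect the bids, and announce $x^t(\mathcal N)$ and the slot payments.
   - If an agent declines, stop and pay no bonuses.
   - Otherwise, store the observed rewards and update the counters.
2. For each agent $n$, compute the run of $\mathcal N\setminus n$ from the stored bids and rewards, and pay $\beta_n$.
3. For any crowd $A$ of interest, compute its run in the same way and report $W(A)$.

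For $d=1$, each replay solves one maximum-weight matching problem per slot. We show next that the stored rewards always suffice.

## V. PERFORMANCE ANALYSIS

### A. Exact Replay

**Theorem 1.** *Let $\mathcal X$ be matroidal and $A\subseteq B\subseteq\mathcal N$. For all stacks, all bid sequences and every slot $t$,*

$$
H_k^t(A)\le H_k^t(B)\quad\forall k\in\mathcal K,\qquad\qquad Q_n^t(A)\ge Q_n^t(B)\quad\forall n\in A .\tag{4}
$$

*In particular, the run of $A$ through slot $t$ is determined by the bids of $A$ and the rewards that the run of $B$ has observed through slot $t$.*

Theorem 1 has two consequences.

- It gives a sample-path form of the "power of crowd" studied in [1]. Whatever a newcomer bids, he cannot reduce the data collected on any arm or increase the workload of any incumbent.
- When the other agents are truthful, $W(\mathcal N\setminus n)$ is the same number under every bidding strategy of agent $n$. This holds even though his bids affect which samples are collected.

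### B. Contribution Learning

**Theorem 2.** *Let $\mathcal X$ be matroidal, and suppose that all assignments are accepted. Algorithm 1 satisfies $\mathtt{Vio}(T)\le2\varepsilon$ for all bids. If the members of a crowd $A$ are truthful, then, whatever the other agents bid,*

$$
\mathbb E\,\big|W(A)-TS^*(A)\big|=O(\varepsilon).\tag{5}
$$

*If all agents are truthful, then $\mathtt{Reg}(T)$ and $\mathtt{Err}(T)$ are $O(\varepsilon)$.*

A Shapley value is an average of differences between the values of two crowds. Under truthful bidding, each Shapley value of the game $W(\cdot)$ therefore estimates the corresponding Shapley value of $TS^*(\cdot)$ with expected error $O(\varepsilon)$. These estimates sum exactly to the realized welfare.

### C. Patient Agents

**Theorem 3.** *Let $\mathcal X$ be matroidal. Algorithm 1 has the following properties.*

1. *All payments are non-negative. In each slot, truthful bidding maximizes an agent's slot payoff and makes it non-negative, whatever the others bid.*
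2. *If all agents are truthful, then $\mathbb E|U_n-T\Delta_n|=O(\varepsilon)$ for each $n$, and $\mathtt{Pro}(T)\ge T\Pi^*-O(N\varepsilon)$.*
3. *If the other agents are truthful, every strategy of agent $n$ satisfies $\mathbb EU_n\le T\Delta_n+O(\varepsilon)$. Hence no unilateral deviation gains more than $O(\varepsilon)$.*

The profit $T\Pi^*$ cannot be improved to first order. This follows from an approximate version of the classical envelope argument [18].

**Proposition 1.** *Let $0<\zeta\le dT$. Suppose that, for every cost distribution, truthful play in some mechanism has regret and violation at most $\zeta$, gives each agent an expected payoff of at least $-\zeta$, and admits no unilateral gain above $\zeta$. Then that mechanism has $\mathtt{Pro}(T)\le T\Pi^*+O(N\sqrt{d\zeta T})$.*

### D. Classification of Assignment Constraints

We now allow any learning algorithm, and let it see the true costs.

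**Theorem 4.** *Let $N\ge2$, and fix $\mathcal X$ and the quotas. Let $\mathcal R(T)$ be the minimax value of $\max\{\mathtt{Reg}(T),\mathtt{Vio}(T),\mathtt{Err}(T)\}$ over all reward and cost distributions. With constants depending on $\mathcal X$ and the quotas, the following hold as $T\to\infty$.*

1. *If $\mathcal X$ is matroidal, then $\Omega(\sqrt T)\le\mathcal R(T)\le O(\sqrt{T\ln T})$.*
2. *Otherwise, $\Omega(T^{2/3})\le\mathcal R(T)\le O(T^{2/3}\sqrt{\ln T})$.*

*In the second case, let $p=\min_n\phi_n/d$. There is an agent $n$ such that, for any algorithm with worst-case regret $R$, every estimator of $T\Delta_n$ or of $TS^*(\mathcal N\setminus n)$ has worst-case expected error at least*

$$
\frac{pT}{100\sqrt{1+R}} .\tag{6}
$$

The principal can compute a truthful agent's realized payoff, so (6) also applies to $U_n$ as an estimator of $T\Delta_n$. A single added restriction, such as a cap on the total number of pulls per slot, thus makes the combination of Theorems 2 and 3 impossible for every mechanism.

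## VI. CONCLUSION

In the IOL framework, one run can contain the runs of all sub-crowds. Learning the agents' long-run contributions then requires no extra exploration. Among the constraints considered here, the matroidal ones are exactly those that allow a joint $\tilde O(\sqrt T)$ rate.

The guarantee for patient agents is an approximate Nash equilibrium and does not cover coalitions. As in [1], a sublinear quota violation and a sublinear deficit are possible. We have not determined the optimal dependence on $N$ and $K$.

## APPENDIX A

**Proof of Theorem 1.** Step I places both runs in a common form. Step II shows by induction that they cannot cross.

**Step I:** Let $\mathcal J$ be the disjoint union of $\mathcal N$ and $\mathcal K$. For an assignment $x$, define $z(x)\in\mathbb Z^{\mathcal J}$ as follows. For an agent, $z_n(x)=f_n(x)$. For an arm, $z_k(x)=-1$ if $x$ pulls $k$, and $z_k(x)=0$ otherwise.

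For a crowd $C$, let $Z^t(C)=\sum_{s\le t}z(x^s(C))$. Its coordinates are $Q_n^t(C)$ and $-H_k^t(C)$. Thus (4) states that

$$
Z_i^t(A)\ge Z_i^t(B)\qquad\forall i\in A\cup\mathcal K.\tag{7}
$$

Fix $t$, and define

$$
G_n(s)=-\Psi(s-\phi_nt),\qquad G_k(s)=\sum_{h=0}^{-s-1}u_k(h)\quad(s\le0).
$$

Each $G_n$ is concave because $\Psi$ is convex. Each $G_k$ is concave because $u_k$ is non-increasing.

Let $w(x)=-\sum_{(n,k)\in x}\hat c_{n,k}^t-\kappa\tau(x)$, which is additive over pairs. For small enough $\kappa>0$ and both $C\in\{A,B\}$, the assignment $x^t(C)$ is the unique maximizer over $\mathcal X(C)$ of

$$
F_C(x)=w(x)+\sum_{i\in C\cup\mathcal K}G_i\big(Z_i^{t-1}(C)+z_i(x)\big).
$$

This is because $F_C$ differs from (2) only by a constant and the tie-breaking term.

**Step II:** Inequality (7) holds at time $0$. Assume that it holds at time $t-1$, and write $x=x^t(B)$ and $x'=x^t(A)$.

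Suppose that $Z_i^t(A)<Z_i^t(B)$ for some $i\in A\cup\mathcal K$. The induction hypothesis gives $z_i(x)>z_i(x')$. By Lemma 1, there are an index $j$ with $z_j(x)<z_j(x')$ and feasible assignments $\tilde x,\tilde x'$ such that

$$
z(\tilde x)=z(x)-e_i+e_j,\qquad z(\tilde x')=z(x')+e_i-e_j,\qquad w(\tilde x)+w(\tilde x')\ge w(x)+w(x').\tag{8}
$$

If $j$ is an agent, then $f_j(x')>0$, so $j\in A$. Hence $j\in A\cup\mathcal K$, and it follows that $\tilde x\in\mathcal X(B)$ and $\tilde x'\in\mathcal X(A)$. The induction hypothesis at $j$ also gives $Z_j^t(A)>Z_j^t(B)$.

Now replace $(x,x')$ by $(\tilde x,\tilde x')$. At coordinate $i$, the larger of the two cumulative counts falls by one and the smaller rises by one. The same happens at coordinate $j$. By concavity, neither change lowers the sum of the two corresponding $G$-terms. Together with (8), this gives

$$
F_B(\tilde x)+F_A(\tilde x')\ge F_B(x)+F_A(x').
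$$

Since $\tilde x\ne x$, this contradicts the uniqueness of the maximizers. Hence (7) holds at time $t$.

Through slot $t$, the run of $A$ reads only the first $H_k^t(A)$ entries of stack $k$. By (4), the run of $B$ has observed all of them. $\square$

## APPENDIX B

**Proof of Theorem 2.** The violation bound is part of Lemma 3. By Theorem 1, the principal computes $W(A)$ exactly, and it involves only the stacks and the bids of $A$. We bound it from both sides.

**Step I:** Apply Lemma 5 to the run of $A$. Lemma 3 bounds the excess workloads, and Lemma 4 bounds the difference between realized and mean rewards. We obtain $\mathbb E(W(A)-TS^*(A))^+=O(\varepsilon)$.

**Step II:** Lemma 6 with $B=A$ gives $\mathbb E(TS^*(A)-W(A))^+=O(\varepsilon)$.

These two bounds prove (5). The case $A=\mathcal N$ bounds the regret. $\square$

## APPENDIX C

**Proof of Theorem 3.** We treat slot payoffs first and total payoffs afterwards.

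**Step I:** Payments are non-negative by construction. Agent $n$'s slot payoff equals $\mathcal L^t(x^t)$, evaluated with his true costs in place of his bids, minus $\max_{\mathcal X(\mathcal N\setminus n)}\mathcal L^t$. The second term does not depend on his current bid. A truthful bid maximizes the first term and yields the payoff $\sigma_n^t\ge0$. This proves part 1.

**Step II:** Let the other agents be truthful, and suppose that agent $n$ never declines. Let $S$ be the realized true welfare. Then $S-W(\mathcal N)$ is the sum of agent $n$'s bids minus his costs over his assigned arms. Applying $a^+=a+(-a)^+$ to (3) gives

$$
U_n=S-W(\mathcal N\setminus n)+D,\qquad D=\Big(W(\mathcal N\setminus n)-W(\mathcal N)+\sum_t\sigma_n^t\Big)^+ .\tag{9}
$$

Moreover,

$$
D\le\big|W(\mathcal N\setminus n)-TS^*(\mathcal N\setminus n)\big|+\Big(TS^*(\mathcal N\setminus n)-W(\mathcal N)+\sum_t\sigma_n^t\Big)^+ .
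$$

Theorem 2 bounds the expectation of the first term. Lemma 6, with $A=\mathcal N\setminus n$ and $B=\mathcal N$, bounds that of the second. Thus $\mathbb ED=O(\varepsilon)$ under every such strategy.

Lemmas 3–5 give $\mathbb ES\le TS^*(\mathcal N)+O(\varepsilon)$. By (9) and (5), we conclude that $\mathbb EU_n\le T\Delta_n+O(\varepsilon)$.

If agent $n$ is also truthful, then $S=W(\mathcal N)$. In that case (9) and (5) give $\mathbb E|U_n-T\Delta_n|=O(\varepsilon)$. The profit bound follows from $\mathtt{Pro}(T)=\mathbb ES-\sum_n\mathbb EU_n$.

**Step III:** Consider a strategy that may decline. Modify it to accept at the first slot where it would decline, and to be truthful afterwards. The agent loses at most $d$ in that slot, and all his later slot payoffs and his bonus are non-negative. Declining therefore adds at most $d\le\varepsilon$ to the bound of Step II. $\square$

**Proof of Proposition 1.** Fix an agent $n$, and let $m=\lceil\sqrt{dT/\zeta}\,\rceil$. For $j=0,\dots,m$, instance $j$ replaces his costs by $c_{n,k}+\frac jm(1-c_{n,k})$.

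Let $S_j^*$ be the optimum of instance $j$. Under truthful play in that instance, let $P_j$ be his expected payoff, and let

$$
Y_j=\mathbb E\sum_t\sum_{k:(n,k)\in x^t}(1-c_{n,k}^t)\ \ge0 .
$$

In instance $j<m$, he can bid as in instance $j+1$. Hence $P_j+\zeta\ge P_{j+1}+Y_{j+1}/m$.

Next, evaluate the truthful assignments of instance $j<m$ at the costs of instance $j+1$. Lemma 5 and the regret and violation assumptions give

$$
TS_j^*-\zeta-Y_j/m\le TS_{j+1}^*+\zeta .
$$

Summing these inequalities and using $P_m\ge-\zeta$ yields $P_0\ge T(S_1^*-S_m^*)-(3m+1)\zeta$.

We have $S_m^*=S^*(\mathcal N\setminus n)$ and $S_1^*\ge S^*(\mathcal N)-d/m$. Therefore $P_0\ge T\Delta_n-O(\sqrt{d\zeta T})$. By Lemma 5, the expected welfare is at most $TS^*(\mathcal N)+\zeta$. Subtracting the agents' payoffs proves the claim. $\square$

## APPENDIX D

**Proof of Theorem 4.** Theorem 2 gives the matroidal upper bound. We prove the other three bounds in turn.

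Both lower bounds use a standard two-point argument. Consider two instances that differ only in one Bernoulli arm $b$, whose mean is $\frac12\pm\delta$ with $\delta\le\frac14$. By the divergence decomposition [19, Lemma 15.1], the laws of the histories satisfy

$$
\mathrm{KL}(\mathbb P_-\|\mathbb P_+)=\mathbb E_-[H_b^T]\cdot2\delta\ln\frac{1+2\delta}{1-2\delta}\le16\delta^2\,\mathbb E_-[H_b^T].\tag{10}
$$

If this is at most $1/8$, Pinsker's inequality bounds the total variation distance by $1/4$. Suppose that the quantity to be estimated differs by $2p\delta T$ between the instances. The two expected errors then sum to at least $\frac34\cdot2p\delta T$, so one of them is at least $\frac34p\delta T$.

**Step I:** Let one pair $(1,b)$ have cost $0$ with probability $p$ and cost $1$ otherwise. Let all other costs be $1$. Then $S^*(\mathcal N)=p(\frac12\pm\delta)$. Taking $\delta=1/(12\sqrt T)$ in (10) gives $\mathtt{Err}(T)=\Omega(\sqrt T)$.

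**Step II:** Let $\mathcal X$ be non-matroidal, and take $n$, $b$, $w$ and $\gamma=1/32$ from Lemma 2. With probability $p$, a slot has costs $\frac12-w$. Otherwise all its costs are $1$. Every arm is Bernoulli with mean $\frac12$, except that arm $b$ has mean $\frac12\pm\delta$, where

$$
\delta=\frac1{64\sqrt{1+R}}\le\frac\gamma2 .
$$

The best unconstrained policy idles in slots where all costs are $1$. Since $pd\le\min_i\phi_i$, it meets every quota. Lemma 2 therefore gives

$$
S^*(\mathcal N)=p\max_{\mathcal X}w,\qquad S^*(\mathcal N\setminus n)=p\Big(\max_{\mathcal X(\mathcal N\setminus n)}w\pm\delta\Big).
$$

Thus both $T\Delta_n$ and $TS^*(\mathcal N\setminus n)$ differ by $2p\delta T$ between the instances.

In the minus instance, compare each slot's assignment with the best one for that slot's costs. The loss is non-negative, and it is at least $\gamma$ whenever $b$ is pulled. Hence $\mathbb E_-H_b^T\le32R$, and (10) is at most $1/8$. The error is then at least $\frac34p\delta T$, which proves (6). In turn, (6) implies $\mathcal R(T)=\Omega(T^{2/3})$.

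**Step III:** For arbitrary $\mathcal X$, first pull every arm $m=\lceil T^{2/3}\rceil$ times, using one pair per slot. These slots add $O(T^{2/3})$ to each performance measure.

Then freeze the indices at $u_k(m)$, reset the workloads, and use rule (2) in the remaining slots. Every crowd's run can now be simulated, because no decision uses a new reward. Report the index-based welfare $\hat W(A)$ defined in Appendix F.

Lemmas 3 and 5, and the bound on $\hat W$ in Lemma 6, still apply. Their proofs require only that the indices lie in $[0,1]$ and are at least the means on the event $\mathcal E$ of Appendix F. On that event, each frozen index exceeds its mean by at most $2\rho_m$. The bound in Lemma 4 therefore becomes $O(T\rho_m)$. The argument of Appendix B now bounds all three measures by $O(T^{2/3}\sqrt{\ln T})$. $\square$

## APPENDIX E: LEMMA 1 AND LEMMA 2

**Lemma 1.** *Let $\mathcal X$ be matroidal, and let $w$ be additive over pairs. If $x,x'\in\mathcal X$ and $z_i(x)>z_i(x')$, then there are an index $j$ with $z_j(x)<z_j(x')$ and assignments $\tilde x,\tilde x'\in\mathcal X$ satisfying (8).*

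**Proof of Lemma 1.** For matchings, $i$ is an endpoint of an alternating path in $x\triangle x'$. By parity, the other endpoint $j$ is either an agent matched only in $x'$ or an arm matched only in $x$. Exchanging the two matchings along this path gives (8) with equality.

For general matroids we use discrete convexity. A function $g:\mathbb Z^{\mathcal J}\to\mathbb R\cup\{-\infty\}$ is *M-concave* if, whenever $g(z)$ and $g(z')$ are finite and $z_i>z_i'$, there is a $j$ with $z_j<z_j'$ and

$$
g(z)+g(z')\le g(z-e_i+e_j)+g(z'+e_i-e_j).
$$

We need three facts from [15, Chapters 4 and 6, in particular Theorem 6.13].

- Given a matroid on $\mathcal K$ with additive weights, the function that maps $|I|e_n-\mathbf 1_I$ to the weight of $I$ for independent $I$, and is $-\infty$ elsewhere, is M-concave.
- The supremal convolution of M-concave functions with finite domains is M-concave.
- A non-empty restriction of an M-concave function to an integer box is M-concave.

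Convolve the agents' functions, and restrict the result to $z_k\ge-1$ for all arms. We obtain $g(z)=\max\{w(x):x\in\mathcal X,\ z(x)=z\}$, which is therefore M-concave. Apply the exchange inequality to $z(x)$ and $z(x')$, and let $\tilde x$ and $\tilde x'$ attain the two values on its right side. $\square$

**Lemma 2.** *Let $N\ge2$, let $\mathcal X$ be non-matroidal, and put $\gamma=1/32$. There are an agent $n$, an arm $b$, and additive weights $w_{i,k}\in[-\frac12,\frac14]$ with two properties:*

1. *Every $x\in\mathcal X$ that pulls $b$ has $w(x)\le\max_{\mathcal X}w-\gamma$.*
2. *Every $x\in\mathcal X(\mathcal N\setminus n)$ that does not pull $b$ has $w(x)\le\max_{\mathcal X(\mathcal N\setminus n)}w-\gamma$.*

**Proof of Lemma 2.** Pairs not listed below have weight $-\frac12$. Deleting such a pair gains $\frac12$, so it suffices to check assignments made of listed pairs.

Let $\mathcal I_i=\{I\subseteq\mathcal K:\{i\}\times I\in\mathcal X\}$. Let $\mathcal X^\times\supseteq\mathcal X$ consist of all assignments that use no arm twice and give each agent $i$ a set in $\mathcal I_i$.

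*Case 1: $\mathcal X\neq\mathcal X^\times$.* Choose a minimal $C\in\mathcal X^\times\setminus\mathcal X$. All its proper subsets are feasible, and it contains pairs $(n,a)$ and $(n',b)$ with $n\neq n'$. Give $(n',b)$ weight $\gamma$, and give the other pairs of $C$ weight $2\gamma$.

The optimum is $C\setminus\{(n',b)\}$. A feasible subset containing $(n',b)$ must omit a heavier pair, which proves property 1. Without agent $n$, all remaining pairs of $C$ are feasible together. Omitting $(n',b)$ then loses $\gamma$, which proves property 2.

*Case 2: $\mathcal X=\mathcal X^\times$.* Some $\mathcal I_{n'}$ is not a matroid. A non-empty downward-closed family is a matroid exactly when the augmentation axiom holds for all members $I,J$ with $|I\setminus J|=1$ and $|J\setminus I|=2$ [20, Theorem 39.1]. Hence there are a set $I_0$ and distinct arms $a,b,e\notin I_0$ such that

$$
I_0\cup\{e\},\ I_0\cup\{a,b\}\in\mathcal I_{n'},\qquad I_0\cup\{e,a\},\ I_0\cup\{e,b\}\notin\mathcal I_{n'} .
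$$

Give agent $n'$ weight $8\gamma$ on each arm of $I_0$, weight $3\gamma$ on $e$, and weight $2\gamma$ on each of $a$ and $b$. Choose any $n\ne n'$, and give $(n,a)$ weight $4\gamma$.

Measure total weights relative to $8\gamma|I_0|$. An assignment that omits an arm of $I_0$ scores at most $\gamma$. Among the other assignments:

- Giving $e$ to $n'$ and $a$ to $n$ scores $7\gamma$. An assignment that pulls $b$ cannot pull $e$, so it scores at most $6\gamma$.
- Without agent $n$, pulling $a$ and $b$ scores $4\gamma$. An assignment that avoids $b$ scores at most $3\gamma$.

Both properties follow. $\square$

## APPENDIX F: LEMMAS 3–6

These lemmas hold for every feasible family $\mathcal X$. For a given run, write $q_n^t=Q_n^t-\phi_nt$, and define the realized, mean and index-based total rewards

$$
V=\sum_k\sum_{j\le H_k^T}r_k(j),\qquad \bar V=\sum_k\bar r_kH_k^T,\qquad \hat V=\sum_k\sum_{h<H_k^T}u_k(h).
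$$

Let $\hat W=W-V+\hat V$.

Let $\mathcal E$ be the event that, for all $k$ and all $1\le h\le T$, the average of the first $h$ entries of stack $k$ is within $\rho_h$ of $\bar r_k$. Hoeffding's inequality gives $\Pr(\mathcal E^c)\le2KT^{-3}$. Consequently $\Phi T\Pr(\mathcal E^c)=O(\varepsilon)$.

**Lemma 3.** *In every run and for all bids, $q_n^t\le1+1/\eta$. Consequently $\sum_n(q_n^T)^+\le2\varepsilon$, and the total number of pulls is at most $3\Phi T$.*

**Proof of Lemma 3.** We have $q_n^0=0$, and $q_n^t$ decreases when agent $n$ is idle. If he works in slot $t$, deleting one of his pairs cannot increase (2). Thus

$$
\eta(q_n^t-1)^+\le\Psi(q_n^t)-\Psi(q_n^t-1)\le1 .
$$

Since $\eta\le1$, the total excess is at most $2N/\eta=2\sqrt{dN\Phi T}$. This is at most both $2\varepsilon$ and $2\Phi T$. $\square$

**Lemma 4.** *In every run and for all bids, $\mathbb E|V-\bar V|+\mathbb E|\hat V-\bar V|=O(\varepsilon)$.*

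**Proof of Lemma 4.** On $\mathcal E$, we have $\bar r_k\le u_k(h)\le\bar r_k+2\rho_h$ for $h\ge1$. Hence

$$
|V-\bar V|\le\sum_k\sqrt{2H_k^T\ln T},\qquad 0\le\hat V-\bar V\le K+4\sum_k\sqrt{2H_k^T\ln T}.
$$

By Lemma 3 and the Cauchy–Schwarz inequality, $\sum_k\sqrt{H_k^T}\le\sqrt{3K\Phi T}$. On $\mathcal E^c$, all three totals lie in $[0,3\Phi T]$. Combining the two cases proves the bound. $\square$

**Lemma 5.** *For each crowd $A$ there is a function $\xi$ of the costs, with $\mathbb E\xi=0$ and $\mathbb E|\xi|\le\varepsilon$, such that every sequence $x^t\in\mathcal X(A)$ satisfies*

$$
\sum_t\sum_{(n,k)\in x^t}(\bar r_k-c_{n,k}^t)\le TS^*(A)+\sum_{n\in A}(q_n^T)^++\xi .
$$

**Proof of Lemma 5.** Problem (1) is convex, and the idle policy is strictly feasible. Strong duality gives a minimizing multiplier $\lambda\ge0$ with

$$
S^*(A)=\mathbb E\,v(c)+\sum_{n\in A}\lambda_n\phi_n,\qquad v(c)=\max_{x\in\mathcal X(A)}\sum_{(n,k)\in x}(\bar r_k-c_{n,k}-\lambda_n).
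$$

Each $\lambda_n$ is at most $1$, since lowering a larger value to $1$ leaves $v$ unchanged and reduces the dual objective.

We have $0\le v\le dN$ and $\mathbb Ev\le S^*(A)\le\Phi$. The variance of $v$ is therefore at most $dN\Phi$. Put $\xi=\sum_t(v(c^t)-\mathbb Ev)$, so that $\mathbb E|\xi|\le\sqrt{dN\Phi T}\le\varepsilon$.

The $t$-th term on the left side of the claim is at most $v(c^t)+\sum_n\lambda_nf_n(x^t)$. Summing over $t$ proves the lemma. $\square$

**Lemma 6.** *Let $A\subseteq B$. Consider the run of $B$ when the members of $A$ are truthful and the other bids do not depend on future costs. Using that run's objective, put $\sigma^t=\max_{\mathcal X(B)}\mathcal L^t-\max_{\mathcal X(A)}\mathcal L^t$. Then*

$$
\mathbb E\Big(TS^*(A)-\hat W(B)+\sum_t\sigma^t\Big)^+=O(\varepsilon).
$$

*The same bound holds with $W(B)$ in place of $\hat W(B)$.*

**Proof of Lemma 6.** Apply an optimal policy for $S^*(A)$ to $c^t$, with fresh randomness, and call the result $\tilde x^t$. By the definition of $\sigma^t$,

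$$
\mathcal L^t(x^t)-\sigma^t\ge\mathcal L^t(\tilde x^t).\tag{11}
$$

Let $\mu_n^t=\Psi'(q_n^{t-1})$. Lemma 3 gives $\mu_n^t\in[0,2]$. Since $\Psi'$ is $\eta$-Lipschitz,

$$
\Psi(q_n^{t-1}+a)-\Psi(q_n^{t-1})\le\mu_n^ta+\frac\eta2a^2\qquad\forall a\in\mathbb R .
$$

Add $\sum_{n\in B}\Psi(q_n^{t-1})$ to both sides of (11), and sum over $t$. On the left, the penalties telescope to a non-positive term. On the right, the bids are true costs, and the indices are at least the means on $\mathcal E$. We obtain

$$
\hat W(B)-\sum_t\sigma^t\ \ge\ \sum_tY^t-\frac\eta2\sum_t\sum_{n\in B}\big(f_n(\tilde x^t)-\phi_n\big)^2-\mathbb I_{\mathcal E^c}\sum_t|\tilde x^t|,\tag{12}
$$

where

$$
Y^t=\sum_{(n,k)\in\tilde x^t}(\bar r_k-c_{n,k}^t-\mu_n^t)+\sum_{n\in B}\mu_n^t\phi_n .
$$

We bound the three terms on the right of (12).

- Condition on the stacks and on everything before slot $t$. Then $\mu^t$ is fixed, while $(c^t,\tilde x^t)$ retains its law. Feasibility of the policy shows that the conditional mean of $Y^t$ is at least $S^*(A)$. Its conditional variance is at most $9\,\mathbb E|\tilde x^t|^2\le9dN\Phi$. Orthogonality of martingale increments gives $\mathbb E(TS^*(A)-\sum_tY^t)^+\le3\varepsilon$.
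- We have $\mathbb E(f_n(\tilde x^t)-\phi_n)^2\le2d\phi_n$. The expected size of the second term is thus at most $\eta d\Phi T\le\varepsilon$.
- The assignments $\tilde x^t$ are independent of the stacks. The expected size of the third term is thus at most $\Phi T\Pr(\mathcal E^c)=O(\varepsilon)$.

This proves the bound for $\hat W(B)$. Lemma 4 transfers it to $W(B)$. $\square$
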